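# ON THE LIMITS OF FROZEN REGULARIZED GAUSS-NEWTON METHODS OUTSIDE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert spaces, the frozen regularized Gauss-Newton method is order optimal under a range invariance condition. We study how much of this remains true in a separable, uniformly convex and uniformly smooth solution space, when the frozen derivative is injective. If the space is not isomorphic to a Hilbert space, we construct a quadratic, range invariant operator for which no reconstruction method has any uniform rate under the benchmark source condition at the initial guess. In $L^p$, $1<p<\infty$, $p\ne2$, the frozen iteration need not converge at all. For geometrically decreasing parameters and a small nonlinearity constant $\eta$, its worst relative error stagnates at the exact order $\eta^{\min\{p,2\}/|p-2|}$. For such parameters we also characterize the norms for which convergence survives; they include those of $\ell^p$. Finally, we show that a nonnegativity constraint can destroy convergence in $L^2$.

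## 1. Introduction

We consider an ill-posed equation

$$F(x)=y,\tag{1.1}$$

where $F:D(F)\subset X\to Y$ is Fréchet differentiable and $Y$ is a real Hilbert space. A solution $x^\dagger$ is to be recovered from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Throughout, $X$ is a real, separable, infinite-dimensional Banach space which is uniformly convex and uniformly smooth. We fix $q>1$ and let $J:X\to X^*$ be the gradient of $\|\cdot\|^q/q$, so that $\langle Jx,x\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$. In $L^p$ and $\ell^p$ we take $q=p$.

Given an initial guess $x_0\neq x^\dagger$, put $e_0:=x_0-x^\dagger$ and $A_0:=F'(x_0)$. The frozen regularized Gauss-Newton method starts at $x_0^\delta=x_0$ and computes

$$x_{k+1}^\delta=\operatorname*{argmin}_{x\in X}\Big\{\frac12\|F(x_k^\delta)-y^\delta+A_0(x-x_k^\delta)\|^2+\frac{\alpha_k}{q}\|x-x_0\|^q\Big\}.\tag{1.2}$$

We write $x_k$ for the iterates with exact data. The parameters always satisfy

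$$0<\alpha_{k+1}\le\alpha_k,\qquad \lim_{k\to\infty}\alpha_k=0.\tag{1.3}$$

Our lower bounds for (1.2) concern the customary choice

$$\alpha_k=\alpha_0r^{-k},\qquad\alpha_0>0,\quad r>1.\tag{1.4}$$

The nonlinearity is restricted by the following range invariance condition.

**Assumption 1.1.** (a) $A_0$ is injective, and $B_\rho(x^\dagger)\subset D(F)$ for some $\rho>3\|e_0\|$.

(b) There are $K_0>0$ and bounded linear operators $R_x$ on $X$ such that

$$F'(x)=A_0R_x,\qquad\|I-R_x\|\le K_0\|x-x_0\|,\qquad x\in B_\rho(x^\dagger).\tag{1.5}$$

Most of our examples also satisfy

$$\|R_x-R_z\|\le K_0\|x-z\|,\qquad x,z\in B_\rho(x^\dagger).\tag{1.6}$$

When $X$ is a Hilbert space and $q=2$, (1.2) belongs to the class of methods analyzed by Jin [7]. Under (1.4) and (1.5), with $\rho$ large enough and $\|A_0\|$ and $K_0\|e_0\|$ small enough, his a posteriori stopping rule yields an oracle inequality, convergence and order optimal rates. In particular, the source condition

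$$J(x^\dagger-x_0)=A_0^*\omega,\qquad\|\omega\|\le1,\tag{1.7}$$

gives the uniform rate $O(\delta^{1/2})$; see [7, Corollary 1.1].

Neither the method nor these hypotheses require an inner product on $X$. Moreover, for linear problems (1.7) gives rates in Banach spaces as well [3], for instance $O(\delta^{1/\max\{p,2\}})$ in $L^p$ and $\ell^p$. One might therefore expect the results of [7] to extend with different exponents. Our first theorem excludes this, whatever algorithm is used.

**Theorem 1.1.** *Suppose that $X$ is not isomorphic to a Hilbert space. Let $0<\beta\le1$, and let $\Phi:(0,\infty)\to(0,\infty)$ satisfy $\Phi(\delta)\to0$ as $\delta\to0$. There is a quadratic polynomial $F:X\to\ell^2$ with the following properties, where $x_0=0$.*

(i) *$A_0$ is compact and injective, $\|A_0\|\le\beta$, and* (1.5), (1.6) *hold on all of $X$ with $K_0=\beta$.*

(ii) *There are $\delta_n\to0$ and nonzero elements $w_n,a_n\to0$, each satisfying* (1.7) *in place of $x^\dagger$, such that*

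$$\|F(w_n)-F(a_n)\|\le\delta_n,\qquad\|w_n-a_n\|>2\Phi(\delta_n).$$

*Consequently every reconstruction method, even one with full knowledge of $F$, has an error larger than $\Phi(\delta_n)$ for one of the solutions $w_n,a_n$ and some data with noise level $\delta_n$.*

If $X$ is isomorphic to a Hilbert space, then [7] applies after renorming. Thus uniform rates under (1.5) and (1.7) characterize Hilbert spaces up to isomorphism.

We next ask whether (1.2) at least converges. Call a sequence $(\delta_n,y^{\delta_n},k_n)$ *admissible* if $\|y^{\delta_n}-y\|\le\delta_n$, $k_n\to\infty$ and $\delta_n^2/\alpha_{k_n}\to0$. We allow $\delta_n=0$. Set

$$E:=\sup\ \limsup_{n\to\infty}\|x_{k_n}^{\delta_n}-x^\dagger\|,$$

where the supremum is over all admissible sequences. Then $E=0$ means convergence for exact data and under all the usual a priori stopping rules.

**Theorem 1.2.** *Let $X=L^p(0,1)$ with $1<p<\infty$ and $p\ne2$. Let $0<\eta\le1/9$ and $\nu(p):=\min\{p,2\}/|p-2|$.*

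(i) *If* (1.3) *and Assumption* 1.1 *hold and $K_0\|e_0\|\le\eta$, then*

$$E\le C\eta^{\nu(p)}\|e_0\|,$$

*where $C$ depends only on $p$.*

(ii) *Given* (1.4) *and $\beta>0$, there are a $C^\infty$ operator $F:X\to\ell^2$ and elements $x_0,x^\dagger$ satisfying Assumption* 1.1 *and* (1.6), *with $K_0\|e_0\|=\eta$, such that*

$$\inf_{k\ge0}\|x_k-x^\dagger\|\ge c\,\eta^{\nu(p)}\|e_0\|.$$

*Here $c>0$ depends only on $p$ and $r$. Moreover, $A_0$ is compact, $\|A_0\|\le\beta$, and $A_0^*A_0e_0=\mu Je_0$ for some $\mu>0$.*

No stopping rule can repair (ii), because $y^\delta=y$ is permitted for every $\delta$. The failure is not caused by a lack of smoothness, since $e_0$ is the Banach space analog of an eigenvector of $A_0^*A_0$. For $p<2$ it is caused by freezing: for small $\eta$, the method with updated derivatives converges on the same problems (Theorem 3.1).

To describe the spaces in which convergence survives, consider sequences $(u_n)$ in $X$ such that

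$$\begin{gathered}u_n\rightharpoonup u,\qquad Ju_n\rightharpoonup\zeta,\\ \|u_n-u\|\to t,\qquad\|Ju_n-\zeta\|\to h,\qquad\langle Ju_n-\zeta,u_n-u\rangle\to b.\end{gathered}\tag{1.8}$$

Every bounded sequence has such a subsequence. By convexity, $b\ge\limsup(\|u_n\|^q-\|u\|^q)/q$. Uniform convexity therefore shows that $t>0$ implies $b>0$ and $h>0$. We define

$$\kappa(X):=\inf\Big\{\frac b{th}:\ (1.8)\text{ holds with }t>0\Big\}\in[0,1].$$

**Theorem 1.3.** (i) *If* (1.3) *and Assumption* 1.1 *hold and $K_0\|e_0\|\le\kappa(X)/9$, then $E=0$.*

(ii) *Let* (1.4) *hold. There is $C$, depending only on $q$ and $r$, with the following property. Whenever $C\kappa(X)<\eta\le1$ and $\beta>0$, some problem satisfying Assumption* 1.1, *with $K_0\|e_0\|=\eta$ and $\|A_0\|\le\beta$, has $\inf_k\|x_k-x^\dagger\|>0$.*

We will see that $\kappa(\ell^p)=1$. Hence, for $p\ne2$, convergence survives in $\ell^p$ although uniform rates under (1.7) do not, and in $L^p$ both are lost.

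The proofs are given in Section 2. Section 3 treats updated derivatives and a nonnegativity constraint. Our operators are constructed for the purpose, and those used against (1.2) depend on $\alpha_0$ and $r$. They show what can be deduced from range invariance; we make no claim about any particular differential equation.

The frozen method was studied in [9, 16] under the different condition $F'(x)=R_xA_0$. Banach space analyses of the Gauss-Newton method, such as [8, 12], control the linearization error in the data space. The work closest to ours, besides [7], is that of Kaltenbacher. In [10] she formulates the frozen step under range invariance with a general penalty in Banach spaces, and proves its convergence in the Hilbert case. In [11] she obtains Banach space rates for schemes with an auxiliary unknown, under variational source conditions involving $F$ itself. These hypotheses differ from (1.7), so there is no conflict with Theorem 1.1.

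We use several known ideas. The factorization $F=A_0(I+N)$ is taken from [4, 10]. That metric projections need not be Lipschitz continuous, and the link with uncomplemented subspaces, are classical [2, 6, 14, 15]. The constant $\kappa(X)$ is an asymptotic version of the $\delta$-monotonicity studied by Kovalev [13]. The different weak behavior of $J$ in $\ell^p$ and $L^p$ is familiar from Opial's work [17].

## 2. Proofs of the main results

### 2.1. The absence of rates

We use two theorems from Banach space theory.

- A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space (Lindenstrauss and Tzafriri [15]).
- A reflexive subspace which is a Lipschitz retract of a Banach space is complemented in it (Lindenstrauss [14]; see also [2, Chapter 7]).

**Lemma 2.1.** *Suppose that $X$ is not isomorphic to a Hilbert space. Let $V\subset X$ be a closed subspace of finite codimension, $0<\theta\le1/4$ and $\varrho>0$. There are distinct nonzero $w,a\in X$ with $\max\{\|w\|,\|a\|\}=\varrho$, and $d\in V$, such that*

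$$\langle Jw,d\rangle=\langle Ja,d\rangle=0,\qquad\|w-a-d\|\le\theta\|w-a\|.\tag{2.1}$$

*Moreover, some product $P$ of two linear functionals of norm one satisfies*

$$|P(w)-P(a)|\ge\tfrac14\varrho\|w-a\|.\tag{2.2}$$

*Proof.* The space $V$ is not isomorphic to a Hilbert space. It therefore has a closed subspace $Z$ which is not complemented in $V$, and hence not in $X$. Let $\pi(x)$ be the element of least norm in $x+Z$. Since $I-\pi$ is a retraction onto $Z$, the map $\pi$ is not Lipschitz continuous.

Choose $x,x'$ with $\|x-x'\|<\theta\|\pi(x)-\pi(x')\|$, and put $w=\pi(x)$, $a=\pi(x')$. By homogeneity we may assume $\max\{\|w\|,\|a\|\}=\varrho$. Minimality implies that $Jw$ and $Ja$ vanish on $Z$. Thus (2.1) holds with $d=(w-x)-(a-x')\in Z$.

We have $\|w\|=\operatorname{dist}(x,Z)$, $\|a\|=\operatorname{dist}(x',Z)$ and $\|x-x'\|\le\varrho/2$. Hence $w,a\neq0$, and

$$\|w+a\|\ge\operatorname{dist}(x+x',Z)\ge2\varrho-\|x-x'\|\ge\varrho.$$

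Let $f$ and $g$ be norming functionals of $w-a$ and $w+a$, respectively. If $|f(w+a)|\ge\|w+a\|/2$, take $P=f^2$. Otherwise take $P=fg$ and use

$$P(w)-P(a)=\tfrac12\big[f(w-a)g(w+a)+f(w+a)g(w-a)\big].\qquad\square$$

*Proof of Theorem* 1.1. Fix functionals $x_1^*,x_2^*,\dots$ of norm one which separate the points of $X$. We construct $w_n,a_n,d_n,v_n,P_n,\delta_n$ by induction, with

$$\|v_n\|\le\varepsilon_n:=2^{-n-2}\beta\min\{1,\delta_1,\dots,\delta_{n-1}\}.$$

Write $N_n(x)=\sum_{i\le n}P_i(x)v_i$ and $N_0=0$. Since $\sum_i\varepsilon_i\le\beta/4$, these maps satisfy $\|N_n''\|\le\beta/2$.

At step $n$, let $V$ be the common kernel of $x_1^*,\dots,x_n^*$ and, for all $i<n$, of $Jw_i$, $Ja_i$ and the two factors of $P_i$. Choose $\varrho>0$ with $\max\{\varrho,\varrho^{q-1}\}\le\varepsilon_n$. Lemma 2.1, applied with $\theta=\varepsilon_n\varrho/8$, provides $w_n,a_n,d_n,P_n$.

Put $e=w_n-a_n-d_n$. Since $d_n\in V$, we have $N_{n-1}(w_n)=N_{n-1}(a_n+e)$. Both $a_n$ and $a_n+e$ lie in the unit ball, so

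$$\|N_{n-1}(w_n)-N_{n-1}(a_n)\|\le\|e\|.$$

Define

$$v_n:=-\frac{e+N_{n-1}(w_n)-N_{n-1}(a_n)}{P_n(w_n)-P_n(a_n)}.$$

By (2.1) and (2.2), $\|v_n\|\le8\theta/\varrho=\varepsilon_n$. By construction,

$$w_n+N_n(w_n)-a_n-N_n(a_n)=d_n.\tag{2.3}$$

We finish the step by choosing $0<\delta_n\le1/n$ with $2\Phi(\delta_n)<\|w_n-a_n\|$.

Now set

$$Ax=\big(\langle Jw_n,x\rangle,\ \langle Ja_n,x\rangle,\ \varepsilon_n\langle x_n^*,x\rangle\big)_{n\ge1},\qquad N(x)=\sum_{n\ge1}P_n(x)v_n,$$

and $F(x)=A(x+N(x))$. The $n$th block of $A$ has norm at most $3\varepsilon_n$. Thus $A$ is compact and injective, and $\|A\|\le\beta$. Since $N'(0)=0$ and $\|N''\|\le\beta/2$, assertion (i) holds with $A_0=A$ and $R_x=I+N'(x)$.

Both $Jw_n$ and $Ja_n$ are images under $A^*$ of unit coordinate vectors, which gives (1.7). By (2.3),

$$F(w_n)-F(a_n)=Ad_n+\sum_{i>n}\big(P_i(w_n)-P_i(a_n)\big)Av_i.$$

The first $n$ blocks of $Ad_n$ vanish. Also $\|d_n\|\le1$ and $|P_i(w_n)-P_i(a_n)|\le1$. Therefore

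$$\|F(w_n)-F(a_n)\|\le4\sum_{i>n}\varepsilon_i\le\delta_n,$$

which proves (ii). The data $F(a_n)$ are compatible with both solutions at noise level $\delta_n$, and no element is within $\Phi(\delta_n)$ of both. $\square$

### 2.2. Upper bounds

The substitution $x=x_0+\|e_0\|\tilde x$ multiplies all $\alpha_k$ by the same constant and preserves $K_0\|e_0\|$. We may therefore assume

$$x_0=0,\qquad\|x^\dagger\|=1,\qquad K_0=\eta.\tag{2.4}$$

**Lemma 2.2.** *Let* (1.3), *Assumption* 1.1 *and* (2.4) *hold with $\eta\le1/9$. For every admissible sequence, $u_n:=x_{k_n}^{\delta_n}$ is defined and satisfies $\|u_n\|\le2$ for large $n$. In particular $E\le3$. If $(u_n)$ satisfies* (1.8), *then*

$$\limsup_{n\to\infty}\|u_n-x^\dagger\|\le2\eta E+t,\qquad b\le2\eta Eh.\tag{2.5}$$

*Proof.* Let $\|x\|\le2$ and $\omega\in Y$. Applying (1.5) along the segment from $x^\dagger$ to $x$ gives

$$|(\omega,F(x)-y-A_0(x-x^\dagger))|\le\tfrac32\eta\|x-x^\dagger\|\,\|A_0^*\omega\|.$$

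The image of a closed ball under $A_0$ is convex and weakly compact. By the separation theorem, whenever $\|x_k^\delta\|\le2$ there is thus an element $z_k^\delta$ with

$$F(x_k^\delta)-y=A_0(x_k^\delta-z_k^\delta),\qquad\|z_k^\delta-x^\dagger\|\le\tfrac32\eta\|x_k^\delta-x^\dagger\|\le\tfrac12.\tag{2.6}$$

The residual in (1.2) equals $A_0(x-z_k^\delta)+y-y^\delta$. Comparing the minimizer with $z_k^\delta$, we obtain

$$\frac12\|A_0(x_{k+1}^\delta-z_k^\delta)+y-y^\delta\|^2+\frac{\alpha_k}q\|x_{k+1}^\delta\|^q\le\frac{\delta^2}2+\frac{\alpha_k}q\|z_k^\delta\|^q.\tag{2.7}$$

If $q\delta^2/(2\alpha_k)\le2^{-q}$, then $\|x_{k+1}^\delta\|\le\|z_k^\delta\|+1/2\le2$. For large $n$ this condition holds for all $k\le k_n$, and induction proves the first assertion.

Testing the optimality condition of (1.2) with $d=x_{k+1}^\delta-z_k^\delta$ gives

$$\alpha_k\langle Jx_{k+1}^\delta,d\rangle=(y^\delta-y,A_0d)-\|A_0d\|^2\le\delta^2/4.\tag{2.8}$$

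Write $\hat z_n=z_{k_n-1}^{\delta_n}$. Replacing $k_n$ by $k_n-1$ preserves admissibility, so (2.6) implies

$$\limsup_{n\to\infty}\|\hat z_n-x^\dagger\|\le2\eta E.$$

By (2.7), $A_0(u_n-\hat z_n)\to0$. Since $A_0$ is injective and both sequences are bounded, $\hat z_n\rightharpoonup u$. Hence $\|u-x^\dagger\|\le2\eta E$, which gives the first inequality in (2.5). Finally, by (2.8) and the weak convergences,

$$b=\lim\langle Ju_n,u_n-u\rangle\le\limsup\langle Ju_n,\hat z_n-u\rangle=\limsup\langle Ju_n-\zeta,\hat z_n-x^\dagger\rangle\le2\eta Eh.\qquad\square$$

In estimating $E$ it suffices to consider admissible sequences which satisfy (1.8). Indeed, we may first pass to a subsequence realizing the upper limit, and then to a further subsequence.

*Proof of Theorem* 1.3(i). Write $\kappa=\kappa(X)>0$. If $t>0$, then $\kappa th\le b\le2\eta Eh$. So in all cases $t\le2\eta E/\kappa$, and (2.5) gives $E\le4\eta E/\kappa\le4E/9$. Thus $E=0$. $\square$

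*Proof of Theorem* 1.2(i). Put $p_-=\min\{p,2\}$, $p_+=\max\{p,2\}$ and $p'=p/(p-1)$. On each ball of $L^p$ we have the standard inequality (see [19])

$$\langle Jf-Jg,f-g\rangle\ge c\|f-g\|^{p_+},\tag{2.9}$$

where $c>0$ depends on $p$ and the ball. Its analog holds for $J^{-1}$, which is the duality mapping of $L^{p'}$. Since

$$b=\lim\langle Ju_n-Ju,u_n-u\rangle=\lim\langle Ju_n-\zeta,u_n-J^{-1}\zeta\rangle,$$

we obtain $t^{p_+}\le Cb$ and $h^{\max\{p',2\}}\le Cb$.

The exponent $\max\{p',2\}$ is conjugate to $p_-$. Hence $b\le2\eta Eh$ implies $b\le C(\eta E)^{p_-}$. Now (2.5) yields

$$E\le\tfrac29E+C(\eta E)^{p_-/p_+},$$

and so $E\le C\eta^{p_-/(p_+-p_-)}=C\eta^{\nu(p)}$. $\square$

### 2.3. Prescribing the iterates

The next lemma produces problems for which the whole iteration is known exactly. Recall that a sequence is *basic* if it is a Schauder basis of its closed linear span.

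Let $\|w\|=1$ and $\xi=Jw$. Suppose that a bounded sequence $(a_k)_{k\ge1}$, a basic sequence $(d_k)_{k\ge1}$ and a number $\gamma>0$ satisfy

$$\langle\xi,d_k\rangle=0,\qquad\langle Ja_l,d_k\rangle=\begin{cases}\gamma,&l=k,\\0,&l\ne k,\end{cases}\qquad0<\langle Ja_k,w\rangle\le\sqrt r.\tag{2.10}$$

Put $v_k:=a_k+d_k-w$.

**Lemma 2.3.** *Assume* (1.4) *and* (2.10), *and let $\beta>0$. There are an integer $m\ge1$, numbers $s_k\in(0,1)$ and a compact injective operator $A:X\to\ell^2$ with the following properties.*

(a) *$\|A\|\le\beta$, and $A^*Aw=\mu\xi$ for some $\mu>0$.*

(b) *For some $\Delta\in(0,1/2)$ depending only on $q$ and $r$,*

$$s_k\le\tfrac12-\Delta\quad(k<m-1),\qquad s_{m-1}=\tfrac12,\qquad s_k\ge\tfrac12+\Delta\quad(k\ge m).$$

(c) *Put $u_0=0$, $u_{k+1}=s_kw$ for $k<m$, and $u_{k+1}=s_ka_k$ for $k\ge m$. Let $N:X\to X$ be a $C^1$ map with*

$$N'(0)=0,\qquad N(w)=0,\qquad N(u_k)=\begin{cases}0,&k<m,\\-s_kv_k,&k\ge m.\end{cases}\tag{2.11}$$

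*Then, for $F=A(I+N)$, $x_0=0$ and $x^\dagger=w$, the iterates with exact data are $x_k=u_k$.*

*Proof.* For $\lambda>0$ let $S(\lambda)\in(0,1)$ be the solution of $2(1-s)=\lambda(2s)^{q-1}$. The function $S$ is strictly decreasing, and $S(1)=1/2$.

For an integer $m$ to be fixed below, put $c_k=1$ if $k<m$ and $c_k=\langle Ja_k,w\rangle$ if $k\ge m$. Set

$$s_k=S(c_kr^{m-1-k}),\qquad\mu=2^{2-q}\alpha_{m-1}.$$

Then (b) holds with $\Delta=\min\{1/2-S(r),\,S(r^{-1/2})-1/2\}$, and

$$\mu(1-s_k)=\alpha_kc_ks_k^{q-1}.\tag{2.12}$$

For $k\ge m$ let $g_k=Ja_k-c_k\xi$ and $\mu_k=\alpha_ks_k^{q-2}/\gamma$. Let $V$ be the closed span of $w$ and the $d_k$ with $k\ge m$. By separability there are functionals $x_i^*$ with common kernel $V$ and $\sum_i\|x_i^*\|^2\le\beta^2/2$. Define

$$Ax=\Big(\sqrt\mu\,\langle\xi,x\rangle,\ \big(\sqrt{\mu_k}\,\langle g_k,x\rangle\big)_{k\ge m},\ \big(\langle x_i^*,x\rangle\big)_{i\ge1}\Big).$$

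We have $\mu+\sum_{k\ge m}\mu_k\|g_k\|^2\le C\alpha_{m-1}$, with $C$ independent of $m$. Thus $A$ is compact, and we fix $m$ so large that $\|A\|\le\beta$.

If $Ax=0$, then $x\in V$, so $x=\lambda w+\sum_{k\ge m}\lambda_kd_k$. Applying $\xi$ and then each $g_k$ gives $x=0$. Hence $A$ is injective. Since $\langle g_k,w\rangle=0$, (2.10) also gives

$$A^*Aw=\mu\xi,\qquad A^*Ad_k=\alpha_ks_k^{q-2}g_k\quad(k\ge m).\tag{2.13}$$

This proves (a).

For (c), suppose that $x_k=u_k$. The residual in (1.2) is then $A(x-z_k)$ with $z_k=w-N(u_k)$. By strict convexity, it suffices to verify

$$A^*A(z_k-u_{k+1})=\alpha_kJu_{k+1}.$$

For $k<m$ we have $z_k-u_{k+1}=(1-s_k)w$, and this follows from (2.12) and (2.13). For $k\ge m$ we have $z_k-u_{k+1}=(1-s_k)w+s_kd_k$, and the same identities give

$$A^*A(z_k-u_{k+1})=\alpha_ks_k^{q-1}(c_k\xi+g_k)=\alpha_kJ(s_ka_k).\qquad\square$$

To obtain a small nonlinearity from this lemma, we need $\|v_k\|$ to be much smaller than $\|a_k-w\|$.

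*Proof of Theorem* 1.2(ii). We work in the isometric space $L^p(0,2)$. Let $w$ be the indicator function of $(0,1)$, so that $\xi$ is the same function. Let $\varphi_k$ and $\psi_k$, $k\ge1$, be the Rademacher functions of $(0,1)$ and $(1,2)$, respectively, extended by zero.

For $0<\sigma,\tau\le1/2$ put $a_k=w+\sigma\varphi_k+\tau\psi_k$. Then

$$Ja_k=b_+w+b_-\varphi_k+\tau^{p-1}\psi_k,\qquad b_\pm=\tfrac12\big[(1+\sigma)^{p-1}\pm(1-\sigma)^{p-1}\big].$$

Here $C_p^{-1}\sigma\le b_-\le C_p\sigma$, and $b_+\to1$ as $\sigma\to0$.

Let $0<\varepsilon\le1$ and $t=c_*\varepsilon^{\nu(p)}$, where $c_*\in(0,1/2]$ will depend only on $p$ and $r$.

*If $p>2$,* take $\sigma=\varepsilon t$, $\tau=t$ and $d_k=\sigma\varphi_k-\tau\psi_k$. Then

$$\langle Ja_k,d_k\rangle=b_-\sigma-\tau^p\ge(C_p^{-1}-c_*^{p-2})\,\varepsilon^2t^2.$$

*If $p<2$,* take $\sigma=t$, $\tau=\varepsilon t$ and $d_k=\tau\psi_k-\sigma\varphi_k$. Then

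$$\langle Ja_k,d_k\rangle=\tau^p-b_-\sigma\ge(1-C_pc_*^{2-p})\,\varepsilon^pt^p.$$

Choose $c_*$ so small that the relevant lower bound is positive and $b_+\le\sqrt r$. The other relations in (2.10) follow from orthogonality.

By Khintchine's inequality [1], the $L^s$ norm of a Rademacher sum is equivalent to the $\ell^2$ norm of its coefficients, for every $1<s<\infty$. In particular $(d_k)$ is basic, and Lemma 2.3 applies.

Write $(f_k,f_k')=(\psi_k,\varphi_k)$ if $p>2$, and $(f_k,f_k')=(\varphi_k,\psi_k)$ if $p<2$. In both cases

$$a_k=w+tf_k+\varepsilon tf_k',\qquad v_k=2\varepsilon tf_k'.$$

Define

$$Bx=2\varepsilon\sum_{k\ge m}\frac{s_{k+1}}{s_k^2}\langle f_k,x\rangle f_{k+1}'.$$

Khintchine's inequality in $L^{p'}$ and duality give $\sum_k\langle f_k,x\rangle^2\le C\|x\|^2$. A second application, in $L^p$, gives $\|B\|\le C\varepsilon$. Moreover,

$$Bw=0,\qquad s_k^2Ba_k=s_{k+1}v_{k+1}\quad(k\ge m).\tag{2.14}$$

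Fix a smooth function $\chi$ supported in $(1/2-\Delta,1/2+\Delta)$ with $\chi(1/2)=1$, and set

$$N(x)=-\chi(\langle\xi,x\rangle)\,s_mv_m-\langle\xi,x\rangle Bx.\tag{2.15}$$

Since $\langle\xi,u_{k+1}\rangle=s_k$, the first term vanishes at $w$ and at every $u_k$ except $u_m$. Together with (2.14), this proves (2.11).

We also have $\sup_x\|N''(x)\|\le C_1\varepsilon$, with $C_1\ge1$ depending only on $p$ and $r$. Take $\varepsilon=\eta/C_1$. Then $F=A(I+N)$ satisfies (1.5) and (1.6) on all of $X$, with $K_0=\eta$ and $\|e_0\|=1$.

By Lemma 2.3, $\|x_k-w\|\ge1/2$ for $k\le m$. For $k\ge m$,

$$\|x_{k+1}-w\|\ge\langle f_k,s_ka_k-w\rangle=s_kt\ge t/2.$$

As $t=c_*(\eta/C_1)^{\nu(p)}$, the proof is complete. $\square$

*Proof of Theorem* 1.3(ii). Choose a sequence $(a_n)$ satisfying (1.8), with weak limit $w$, such that

$$\theta:=\frac b{th}<\frac\eta C\le\frac1C.$$

We pass to subsequences repeatedly without changing notation, and assume $\|a_n\|\to L$. Uniform convexity gives $L>\|w\|$. Since

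$$b\ge L^{q-1}(L-\|w\|),\qquad h\le2L^{q-1},\qquad t\le2L,$$

we have $1-\|w\|/L\le4\theta$. For $C\ge8$ we may therefore rescale so that

$$\|w\|=1,\qquad1<L\le(1-4\theta)^{-1},\qquad t\le4.$$

Also $\langle Ja_n,w\rangle\to L^q-b\in[(1-4\theta)L^q,L^q]$. If $C$ is large in terms of $q$ and $r$, the last condition in (2.10) holds for large $n$.

*Construction of $d_n$.* Put $f_n=Ja_n-\zeta$, so that $f_n\rightharpoonup0$. Choose unit vectors $\hat x_n$ with $\langle f_n,\hat x_n\rangle=\|f_n\|$, and assume $\hat x_n\rightharpoonup\hat x$. The vectors

$$d_n'=\frac{2b}h(\hat x_n-\hat x)-(a_n-w)$$

satisfy

$$d_n'\rightharpoonup0,\qquad\langle f_n,d_n'\rangle\to b,\qquad\limsup\|a_n+d_n'-w\|\le4\theta t.\tag{2.16}$$

A bounded projection onto $\ker\xi\cap\ker\zeta$ differs from the identity by an operator of finite rank. Applying it changes $d_n'$ by $o(1)$ in norm. We may thus assume $d_n'\in\ker\xi\cap\ker\zeta$ and retain (2.16).

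Both $(f_n)$ and $(d_n')$ are weakly null. Along a subsequence, the matrix $G_{ln}=\langle f_l,d_n'\rangle/b$ therefore satisfies

$$|(G-I)_{ln}|\le4^{-\max\{l,n\}},\qquad l,n\ge1.$$

The $n$th column of $G-I$ has $\ell^1$ norm at most $(n+1/3)4^{-n}\le1/3$. Hence $G$ is invertible on $\ell^1$, and the columns of $G^{-1}-I=G^{-1}(I-G)$ tend to zero in $\ell^1$. The vectors

$$d_n=\sum_{i\ge1}(G^{-1})_{in}d_i'$$

consequently satisfy $\|d_n-d_n'\|\to0$, and (2.10) holds with $\gamma=b$. Further subsequences inherit these properties.

The sequence $(d_n)$ is weakly null and bounded away from zero. By the Bessaga-Pełczyński selection principle [1], we may assume that it is basic.

For every finite-dimensional subspace $W$ we have $\liminf\operatorname{dist}(a_n-w,W)\ge t/2$. Indeed, if nearest points converge to $v\in W$ along a subsequence, the lower limit of the distances along it is at least both $\|v\|$ and $t-\|v\|$. We may therefore also assume, for all $n$,

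$$\|a_n\|\ge1,\qquad\|v_n\|\le5\theta t,\qquad\operatorname{dist}\big(a_n,\operatorname{span}\{w,a_1,\dots,a_{n-1}\}\big)\ge t/3.\tag{2.17}$$

*Construction of $N$.* Apply Lemma 2.3 and put $\varrho=\Delta t/12\le1/6$. By (2.17) and Lemma 2.3(b), each $u_k$ with $k\ge m$ has distance at least $3\varrho$ from $w$ and from every other $u_l$. It also has norm at least $1/2$.

Let $\chi_1$ be smooth, equal to one near zero and to zero on $[1,\infty)$, with $|\chi_1'|\le2$. Define

$$N(x)=-\sum_{k\ge m}\chi_1\big(\|x-u_k\|/\varrho\big)\,s_kv_k.$$

The supports of the terms are uniformly separated, and the norm is $C^1$ away from zero. Thus $N$ is $C^1$ and satisfies (2.11). On its support $\|x\|\ge1/3$, so for all $x$

$$\|N'(x)\|\le\frac{10\theta t}{\varrho}\cdot3\|x\|=\frac{360\,\theta}\Delta\|x\|\le\eta\|x\|,$$

provided $C\ge360/\Delta$. Hence $F=A(I+N)$ satisfies Assumption 1.1 with $K_0=\eta$. Lemma 2.3 gives $\inf_k\|x_k-w\|\ge3\varrho>0$. $\square$

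**Example 2.1.** We have $\kappa(\ell^p)=1$ for $1<p<\infty$. Indeed, (1.8) implies coordinatewise convergence, so $\zeta=Ju$. Moreover,

$$\|Ju_n-Ju-J(u_n-u)\|\to0.$$

This is clear for finitely supported $u$. The general case follows by approximation, since $J$ is uniformly continuous on bounded sets. Thus $h=t^{p-1}$ and $b=t^p$.

The same value is obtained for weighted $\ell^p$ norms of the coefficients in a basis, such as the wavelet Besov penalties of [5] with $p>1$. By contrast, Theorems 1.2(ii) and 1.3(i) show that $\kappa(L^p(0,1))=0$ for $p\ne2$. By isometry, Theorem 1.2 also applies to the Sobolev penalty $\|x'\|_{L^p}^p$ on $\{x\in W^{1,p}(0,1):x(0)=0\}$.

## 3. Two variants

### 3.1. Updating the derivative

Replace $A_0$ in (1.2) by $F'(x_k^\delta)$, and define $E$ for the resulting iteration as before.

**Theorem 3.1.** *Let $X=L^p(0,1)$ with $1<p\le2$, and let* (1.3), *Assumption* 1.1 *and* (1.6) *hold. There is $\eta_p>0$, depending only on $p$, such that the method with updated derivatives has $E=0$ whenever $K_0\|e_0\|\le\eta_p$.*

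*Proof.* Assume (2.4) with $\eta\le1/18$. Then $\|R_x^{-1}\|\le2$ for $\|x\|\le2$. If $\|x_k^\delta\|\le2$, the separation argument of Lemma 2.2, now with (1.6), gives $z_k^\delta$ such that

$$F(x_k^\delta)-y=F'(x_k^\delta)(x_k^\delta-z_k^\delta),\qquad\|z_k^\delta-x^\dagger\|\le\eta\|x_k^\delta-x^\dagger\|^2\le\tfrac12.$$

Thus (2.7) holds with $F'(x_k^\delta)$ in place of $A_0$. The iterates are bounded as in Lemma 2.2, and $E\le3$.

For an admissible sequence, define $u_n$ and $\hat z_n$ as in that lemma. Then

$$\limsup\|\hat z_n-x^\dagger\|\le\eta E^2\le E.$$

Let $R_n$ be $R_x$ at $x=x_{k_n-1}^{\delta_n}$, and put $R=R_{x^\dagger}$. By (2.7) and the injectivity of $A_0$, we have $R_n(u_n-\hat z_n)\rightharpoonup0$. In the decomposition

$$u_n-\hat z_n=R^{-1}R_n(u_n-\hat z_n)+R^{-1}(R-R_n)(u_n-\hat z_n),$$

the first term is therefore weakly null. By (1.6), the norm of the second has upper limit at most $4\eta E^2$. Hence

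$$\limsup|\langle Jx^\dagger,u_n-x^\dagger\rangle|\le5\eta E^2.$$

From (2.7) we also obtain

$$\limsup\frac{\|u_n\|^p-1}p\le\limsup\frac{\|\hat z_n\|^p-1}p\le2\eta E^2.$$

Integrating (2.9), in which now $p_+=2$, gives

$$\frac c2\|u_n-x^\dagger\|^2\le\frac{\|u_n\|^p-1}p-\langle Jx^\dagger,u_n-x^\dagger\rangle.$$

Consequently $cE^2\le14\eta E^2$, and $E=0$ if $\eta<c/14$. $\square$

### 3.2. A nonnegativity constraint

A convex constraint can be incorporated by restricting the minimization in each Gauss-Newton step. For updated derivatives and a small source element, Stück, Burger and Hohage [18] proved convergence rates for this procedure. The range invariance theory of the frozen method has no such extension, even in a Hilbert space.

**Theorem 3.2.** *Let $X=L^2(0,2)$, $q=2$ and $x_0=0$, and let $x^\dagger$ be the indicator function of $(0,1)$. Given* (1.4) *and $\eta,\beta>0$, there is a $C^\infty$ operator $F:X\to\ell^2$ with the following properties.*

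(i) *Assumption* 1.1 *and* (1.6) *hold on all of $X$ with $K_0=\eta$. Moreover, $\|A_0\|\le\beta$, and $e_0$ is an eigenvector of $A_0^*A_0$.*

(ii) *If the minimization in* (1.2) *is restricted to $x\ge0$, then $\|x_k-x^\dagger\|\ge\frac12\|e_0\|$ for every $k$.*

*Proof.* Let $w=x^\dagger$, and let $\varphi_k$ be the Rademacher functions of $(0,1)$. Let $\psi_k$ now be nonnegative unit vectors with disjoint supports in $(1,2)$. For $\varepsilon>0$ put

$$a_k=w+\varphi_k\ge0,\qquad j_k=a_k-\frac2\varepsilon\psi_k,\qquad d_k=-\varphi_k-\varepsilon\psi_k.$$

Consider the penalty which equals $\|x\|^2/2$ for $x\ge0$ and $+\infty$ otherwise. For $s>0$, the vector $sw$ is a subgradient of this penalty at $sw$. The vector $sj_k$ is a subgradient at $sa_k$, because $(\psi_k,x-sa_k)\ge0$ for all $x\ge0$.

The sequence $(j_k)$ is bounded and $(d_k)$ is orthogonal. The relations (2.10) hold with $j_k$ in place of $Ja_k$, with $\gamma=1$ and $(j_k,w)=1$. The construction in Lemma 2.3 therefore applies with this replacement. Its final identity becomes

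$$A^*A(z_k-u_{k+1})=\alpha_ks_kj_k\qquad(k\ge m),$$

which is the optimality condition of the constrained step. The steps with $k<m$ are unchanged.

Here $v_k=-\varepsilon\psi_k$. The operator

$$Bx=-\varepsilon\sum_{k\ge m}\frac{s_{k+1}}{s_k^2}(\varphi_k,x)\psi_{k+1}$$

has norm at most $4\varepsilon$ and satisfies (2.14). Define $N$ by (2.15). Then (2.11) holds, and $\sup_x\|N''(x)\|\le C\varepsilon$ with $C$ depending only on $r$. Taking $\varepsilon=\eta/C$ gives (i).

The constrained iterates are the $u_k$ of Lemma 2.3. Thus $\|x_k-w\|\ge1/2$ for $k\le m$, while $\|x_{k+1}-w\|\ge s_k\ge1/2$ for $k\ge m$. $\square$

*Remark* 3.1. For small $\eta$ and $\beta$, this problem satisfies all the hypotheses of [7, Corollary 1.1]. The unconstrained method with Jin's stopping rule therefore converges at the rate $O(\delta^{2/3})$. Once the correct information $x^\dagger\ge0$ is imposed in each step, the error with exact data never falls below half its initial value.
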